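\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Asymptotic Normality for Two-Stage Least Squares Estimation with Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
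\maketitle

\begin{abstract}
Synthetic outcomes allow least squares methods to be applied to right-censored survival times. Their large-sample analysis is delicate because all outcomes involve the same Kaplan--Meier estimator, whose reciprocal is integrated up to the largest observation. This paper gives a short proof of the asymptotic normality theorem of Zhuang, Zhou, Zhou and Li (2025) for the censored two-stage least squares (cTSLS) estimator. We write the remainder of the linear approximation exactly and bound its second moment with one inequality for the binomial distribution. The proof uses no limit theorem for the Kaplan--Meier estimator, no uniform convergence, no truncation of the tail and no Taylor expansion. Its moment conditions are the ones that would be assumed if the censoring distribution were known, so outcomes, covariates and weights may all be unbounded.
\end{abstract}

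\textbf{keywords}: asymptotic normality, censored two-stage least squares, instrumental variables, Kaplan--Meier estimator, synthetic outcomes.

\section{Introduction}

Two-stage least squares (TSLS) is the standard way to estimate a linear causal effect from an instrumental variable. When the outcome is a right-censored log survival time, the second-stage regression cannot be computed. One remedy is to replace the outcome by a synthetic variable with the same conditional mean \citep{koul,leurgans}. \citet{zhuang} combine the Leurgans variable with weighted TSLS. Their main theorem states that the resulting cTSLS estimator is asymptotically normal, with a sandwich covariance that reflects estimation of the censoring distribution.

The difficulty in such results lies in the Kaplan--Meier estimator. For synthetic least squares, \citet{zhou} represents the estimator as a martingale plus a higher-order remainder, and \citet{lai} develop a general theory of estimating equations that contain an estimated distribution. \citet{zhuang} follow the latter work, starting from the Kaplan--Meier representation in \citet{gill}, and leave their regularity conditions unspecified. Central limit theorems for the related Kaplan--Meier integrals are due to \citet{stute95,stute96}. In the one-sample case, \citet{akritas} weakens the assumptions by combining Gill's methods with the Efron--Johnstone inequalities.

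A second line of work is closer to ours. An identity of \citet{robins} writes an inverse-weighted outcome as the uncensored outcome minus a censoring martingale. \citet{zhao} and \citet{bang} use it on a bounded time horizon, with a filtration that contains all the uncensored data from the start. Recently, \citet{mao} gave an exact identity of a similar kind for the Aalen--Johansen estimator at a fixed time, and controlled the remainder by a Donsker argument. We borrow the identity and the filtration from this literature, and the description of Kaplan--Meier weights as redistribution to the right from \citet{efron}.

This paper adds a finite-sample inequality, Lemma~\ref{lem:binomial}, of which we know no earlier statement. It bounds the relative error of the Kaplan--Meier weights at every time, however few subjects remain at risk, and it is proved by a short binomial induction. With it, the effect of estimating the censoring distribution follows from one second-moment calculation and dominated convergence. The only result quoted from survival analysis is the variance formula for counting process integrals.

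Section~\ref{sec:method} gives the setting, two lemmas and the theorem. Section~\ref{sec:discussion} discusses their scope. The proofs occupy Appendices~\ref{app:var}--\ref{app:theorem}, and Appendix~\ref{app:atoms} extends the result to censoring distributions with atoms.

\section{Method}\label{sec:method}

\subsection{Notation and preliminaries}

\subsubsection{The Model and the cTSLS Estimator}

Subject $i$ has log event time $Y_i$, log censoring time $C_i\in(-\infty,\infty]$, exposure $X_i$, instruments $\bZ_i$, observed confounders $\bD_i$ and a given weight $\omega_i>0$. In place of $Y_i$ we observe $\tilde Y_i=\min(Y_i,C_i)$ and $\delta_i=\I\{Y_i\le C_i\}$. Let $\btheta_0=(\balpha^\top,\bbeta^\top)^\top$ be the true parameter, where $\bbeta=(\beta_0,\beta_1,\bbeta_2^\top)^\top$ and $\beta_1$ is the causal effect. The regressors and means of the two stages are
\[
\bV_i=(1,\bZ_i^\top,\bD_i^\top)^\top,\quad \mu_{X_i}=\bV_i^\top\balpha,\qquad
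\bv_i=(1,\mu_{X_i},\bD_i^\top)^\top,\quad \mu_{Y_i}=\bv_i^\top\bbeta .
\]
Write $G(t)=P(C_i\le t)$ and $K=1-G$, and put
\[
N_i(s)=\I\{\tilde Y_i\le s,\ \delta_i=0\},\quad R_i(s)=\I\{\tilde Y_i\ge s\},\quad
N=\sum_i N_i,\quad R=\sum_i R_i .
\]
The Kaplan--Meier estimator of $K$ is $\hat K(t)=1-\hat G(t)=\prod_{s\le t}\{1-\Delta N(s)/R(s)\}$. The oracle and feasible Leurgans variables are
\[
Y^*_{iG}=\tilde Y_i+\int_{-\infty}^{\tilde Y_i}\Big\{\frac1{K(t)}-1\Big\}dt,\qquad
Y^*_{i\hat G}=\tilde Y_i+\int_{-\infty}^{\tilde Y_i}\Big\{\frac1{\hat K(t)}-1\Big\}dt .
\]
Taking left limits in the integrands would not change them. With $\hat\bv_i=(1,\bV_i^\top\hat\balpha,\bD_i^\top)^\top$, the cTSLS estimator $\hat\btheta=(\hat\balpha^\top,\hat\bbeta^\top)^\top$ solves
\begin{equation}\label{eq:normal}
\sum_i\bV_i(X_i-\bV_i^\top\hat\balpha)=0,\qquad
\sum_i\omega_i\hat\bv_i(Y^*_{i\hat G}-\hat\bv_i^\top\hat\bbeta)=0 .
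\end{equation}

\subsubsection{Assumptions}

\begin{itemize}
\item[(C1)] The vectors $(Y_i,C_i,X_i,\bV_i,\omega_i)$ are i.i.d., $C_i$ is independent of $(Y_i,\bV_i,\omega_i)$, $\E(X_i\mid\bV_i,\omega_i)=\mu_{X_i}$, and $\E(Y_i\mid\bV_i,\omega_i)=\mu_{Y_i}$.
\item[(C2)] $G$ is continuous on $\mathbb R$, and $K(Y_i)>0$ almost surely.
\item[(C3)] $\E\big[\|\bV_i\|^2\{1+\omega_i+(X_i-\mu_{X_i})^2+\omega_i^2(Y^*_{iG}-\mu_{Y_i})^2\}\big]<\infty$.
\item[(C4)] $\E(\bV_i\bV_i^\top)$ and $\E(\omega_i\bv_i\bv_i^\top)$ are nonsingular.
\end{itemize}

Condition (C1) is the sampling model used in the proof of \citet{zhuang}. Positivity in (C2) makes the oracle variable unbiased. Continuity of $G$ is implicit in their covariance formula, which must be modified when $G$ has atoms (Appendix~\ref{app:atoms}). Conditions (C3) and (C4) are the usual moment and rank conditions for weighted TSLS with the i.i.d.\ responses $Y^*_{iG}$. For the inverse-variance weights $\omega_i=1/\Var(Y^*_{iG}\mid\bV_i)$, the last term in (C3) equals the second in expectation.

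\subsubsection{The Censoring Martingales}

Let $d\Lambda=dG/K$ and $dM_j=dN_j-R_j\,d\Lambda$. Integrals without limits run over all $s\in\mathbb R$ with $P(\tilde Y_1\ge s)>0$. Let $\mathcal F_{-\infty}$ be generated by all the $(Y_i,\bV_i,\omega_i)$, and let $\mathcal F_s$ add the paths of all the $N_i$ up to time $s$. Under (C1) and (C2), the $N_j$ have continuous compensators $\int_{-\infty}^s R_j\,d\Lambda$ in this filtration and have no common jumps.

We use the following textbook fact \citep[Sections II.3--II.4]{abgk}. If $g_1,\dots,g_n$ are predictable and the right-hand side below is finite, then each $\int g_j\,dM_j$ has mean zero given $\mathcal F_{-\infty}$, and
\begin{equation}\label{eq:iso}
\E\Big(\sum_j\int g_j\,dM_j\Big)^2=\E\sum_j\int g_j^2\,dN_j=\sum_j\int\E(R_jg_j^2)\,d\Lambda .
\end{equation}

For a function $a_i=a(\bV_i,\omega_i)$, define
\begin{equation}\label{eq:psi}
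\psi_j(a)=\int H_a\,dM_j,\qquad
H_a(s)=\frac{\E\big[a_1\I\{s<\tilde Y_1\}\int_s^{\tilde Y_1}dt/K(t)\big]}{P(Y_1\ge s)\,P(C_1\ge s)} .
\end{equation}
The map $a\mapsto\psi_j(a)$ is linear and is applied to vectors coordinatewise. The three terms in the covariance formula of \citet{zhuang} are
\[
\Psi_{1j}=\bV_j(X_j-\mu_{X_j}),\qquad
\Psi_{2j}=\omega_j\bv_j(Y^*_{jG}-\mu_{Y_j}),\qquad
\Psi^*_{2j}=\psi_j(\omega\bv).
\]

\subsection{Large-Sample Theory of the cTSLS Estimator}

\subsubsection{Difficulties of the Direct Expansion}

The original proof inserts a martingale representation of $\hat G-G$ into $Y^*_{i\hat G}-Y^*_{iG}$ and changes the order of integration. It then replaces $\hat K/K$ by one, and a sample average by $H_a$, inside a stochastic integral. Two things make these replacements laborious to justify. First, the average at time $s$ depends on follow-up after $s$, so it is not predictable and \eqref{eq:iso} does not apply. Second, the integral extends to times at which only a few subjects are at risk, where neither approximation need be accurate.

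Comparing both synthetic variables with the unobserved $Y_i$ removes the first difficulty, because every integrand is then predictable. The next lemma removes the second.

\subsubsection{Asymptotic Normality}

When $R(s)\ge1$, let $L(s)=K(s)/\hat K(s-)$ be the ratio of the estimated censoring weight to the true one.

\begin{lemma}\label{lem:binomial}
Assume (C1) and (C2), and let $P(\tilde Y_1\ge s)>0$. For every $n$,
\begin{equation}\label{eq:key}
\E\big[R(s)\{L(s)-1\}^2\,\big|\,\tilde Y_1\ge s\big]\le1 .
\end{equation}
Moreover, $\gamma_n(s)=\E\big[\{L(s)-1\}^2+1/R(s)\,\big|\,\tilde Y_1\ge s\big]$ is at most $2$ and tends to $0$ as $n\to\infty$.
\end{lemma}

The mean squared remainder of the linear approximation, divided by $n$, is bounded by an integral of $\gamma_n$ against a fixed finite measure. This gives the second lemma.

\begin{lemma}\label{lem:linear}
Assume (C1) and (C2) and that $Y^*_{iG}$ is almost surely finite. Let $a_i=a(\bV_i,\omega_i)$ be real, with $\E\{a_i^2(Y^*_{iG}-Y_i)^2\}<\infty$. Then $\psi_j(a)$ is square integrable with mean zero given $\mathcal F_{-\infty}$, and
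\[
\rho_n=\sum_{i=1}^n a_i(Y^*_{i\hat G}-Y^*_{iG})-\sum_{j=1}^n\psi_j(a)
\qquad\text{satisfies}\qquad \E\rho_n^2=o(n).
\]
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas. Since each equation in \eqref{eq:normal} is linear in its own unknown, Lemma~\ref{lem:linear} leads directly to Theorem~1 of \citet{zhuang}.

\begin{theorem}\label{thm:main}
Assume (C1)--(C4). Let $\mathbf e_2$ be the second coordinate vector, and put
\[
\bA=\E\begin{bmatrix}
\bV_i\bV_i^\top&\mathbf 0\\
\omega_i\{\beta_1\bv_i+(\mu_{Y_i}-Y^*_{iG})\mathbf e_2\}\bV_i^\top&\omega_i\bv_i\bv_i^\top
\end{bmatrix},\qquad
\bxi_j=\begin{bmatrix}\Psi_{1j}\\ \Psi_{2j}+\Psi^*_{2j}\end{bmatrix},
\]
and $\bB=\E(\bxi_j\bxi_j^\top)$. Then $\bB$ is finite, \eqref{eq:normal} has a unique solution with probability tending to one, and
\[
\sqrt n(\hat\btheta-\btheta_0)=\bA^{-1}\frac1{\sqrt n}\sum_{j=1}^n\bxi_j+o_p(1)
\ \xrightarrow{d}\ \mathcal N(0,\bA^{-1}\bB\bA^{-\top}).
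\]
The conditional law of $\sqrt n(\hat\btheta-\btheta_0)$ given $\omega_1,\dots,\omega_n$ converges weakly, in probability, to the same limit.
\end{theorem}

Appendix~\ref{app:theorem} contains the proof.

\section{Discussion}\label{sec:discussion}

We have proved asymptotic normality of the cTSLS estimator without developing or quoting any asymptotic theory for the Kaplan--Meier estimator. Inequality \eqref{eq:key} supplies both pointwise convergence and domination, so the centre and the tail of the follow-up distribution need no separate treatment. As a result, estimating $G$ costs no moment or support condition beyond those of the oracle problem. In particular, the upper endpoints of the event and censoring distributions may coincide, and both may be infinite.

Three limits of scope should be noted. First, as in the original theorem and its proof, the weights are given quantities attached to i.i.d.\ subjects. We make no claim about weights re-estimated from the same outcomes by iteration. Second, consistency of the sample sandwich matrix is a separate statement, which is not treated here. Finally, the binomial step uses a censoring distribution common to all subjects, so covariate-dependent censoring would need a substitute for Lemma~\ref{lem:binomial}.

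\section*{Appendices}
\begin{appendices}

\section{Mean and Variance of the Synthetic Variables}\label{app:var}

Assume (C1), (C2) and that $Y^*_{iG}$ is finite. Finiteness is equivalent to
\begin{equation}\label{eq:left}
\int_{-\infty}^y(y-s)\,dG(s)=\int_{-\infty}^yG(t)\,dt<\infty\qquad\text{for all }y\in\mathbb R .
\end{equation}
For $t<Y_i$, let $u_i(t)=\I\{C_i>t\}/K(t)$ and $\hat u_i(t)=\I\{C_i>t\}/\hat K(t)$, with $0/0=0$. Each starts from $1$ at $-\infty$ and is nondecreasing apart from at most one drop. The definitions and Fubini's theorem give
\begin{equation}\label{eq:fubini}
Y^*_{iG}-Y_i=\int_{-\infty}^{Y_i}\{u_i(t)-1\}\,dt=\int_{s<Y_i}(Y_i-s)\,du_i(s),
\end{equation}
and the same holds for $Y^*_{i\hat G}$ with $\hat u_i$ in place of $u_i$.

Given $\mathcal F_{-\infty}$, the variable $u_i(t)-1$ has mean $0$ and absolute mean $2G(t)$. Hence \eqref{eq:left} and \eqref{eq:fubini} yield $\E(Y^*_{iG}\mid\mathcal F_{-\infty})=Y_i$. Since $du_i=-dM_i/K$, \eqref{eq:fubini} is also the Robins--Rotnitzky identity
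\begin{equation}\label{eq:oracle}
Y^*_{iG}-Y_i=-\int(Y_i-s)\frac{dM_i(s)}{K(s)} .
\end{equation}
It follows that
\begin{equation}\label{eq:var}
\E\{(Y^*_{iG}-Y_i)^2\mid\mathcal F_{-\infty}\}=\int(Y_i-s)_+^2\,\frac{dG(s)}{K(s)^2}.
\end{equation}
When the right side is finite, this is \eqref{eq:iso} with $Y_i$ held fixed. When it is infinite, so is the left side: the right side is the conditional second moment of the $dN_i$ part of \eqref{eq:oracle}, and the $d\Lambda$ part is bounded given $Y_i$, by \eqref{eq:left}.

\section{Proofs of Lemmas \ref{lem:binomial} and \ref{lem:linear}}\label{app:lemmas}

Because $G$ is continuous, almost surely no finite $C_j$ equals another $C_i$ or any $Y_i$.

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
Put $Q=R(L-1)^2$, so that $Q(-\infty)=0$. Condition on $\tilde Y_1\ge s$ and on $Y_1,\dots,Y_n$. The $Y_i$ below $s$ cut $(-\infty,s)$ into finitely many intervals, within which subjects leave the risk set only by censoring.

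Let $(t,t')$ be one of these intervals, and put $p=K(t')/K(t)$, $r=R(t+)$, $r'=R(t')$ and $\ell=L(t)$. Subject $1$ stays at risk, so $r'-1$ is binomial with parameters $(r-1,p)$ given $\mathcal F_t$. The relation $\binom{r-1}{k}/(k+1)=\binom{r}{k+1}/r$ gives the classical bound
\[
\E(1/r'\mid\mathcal F_t)=\frac{1-(1-p)^r}{rp}\le\frac1{rp}.
\]
The Kaplan--Meier factors in $(t,t')$ telescope to $r'/r$. Thus $L(t')=\ell rp/r'$, and
\begin{align*}
\E\{Q(t')\mid\mathcal F_t\}
&=(\ell rp)^2\,\E(1/r'\mid\mathcal F_t)-2\ell rp+1+(r-1)p\\
&\le p\,r(\ell-1)^2+1-p\ \le\ p\,Q(t)+1-p,
\end{align*}
where the last step uses $r\le R(t)$. The bound $\E Q\le1$ therefore passes from each endpoint to the next. This proves \eqref{eq:key}, and $\gamma_n(s)\le2$ follows because $R(s)\ge1$.

Next, $\hat K(s-)$ is a product of distinct factors $(k-1)/k$ with $2\le k\le n$, so $L(s)\le n$. Splitting according to whether $R(s)>k$, we get for every fixed $k\ge1$
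\[
\gamma_n(s)\le 2/k+2n^2P\{R(s)\le k\mid\tilde Y_1\ge s\}.
\]
Given $\tilde Y_1\ge s$, the count $R(s)-1$ is binomial with $n-1$ trials and a fixed positive success probability, so the last probability is exponentially small in $n$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $b_i(s)=a_i(Y_i-s)$. Let $h(s)$ and $m(s)$ be the first and second moments of $b_1(s)$ given $Y_1\ge s$. By \eqref{eq:var}, the measure
\[
d\nu(s)=P(\tilde Y_1\ge s)\,m(s)\,\frac{d\Lambda(s)}{K(s)^2}
=\E\{a_1^2(Y_1-s)_+^2\}\,\frac{dG(s)}{K(s)^2}
\]
has total mass $\E\{a_1^2(Y^*_{1G}-Y_1)^2\}<\infty$. In particular, $m$ and $h$ are finite $G$-almost everywhere. Averaging over $C_1$ turns the numerator in \eqref{eq:psi} into $\E\{a_1(Y_1-s)_+\}$, so $H_a=h/K$. Since $h^2\le m$, the assertions about $\psi_j(a)$ follow from \eqref{eq:iso}.

\medskip\noindent
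\emph{The exact remainder.} For $j$ at risk at $s$, let $\bar b_j(s)$ be the average of $b_i(s)$ over the other subjects at risk. If there are none, set $\bar b_j(s)=b_j(s)$. When $j$ is censored at $s$, its weight $\hat u_j$ falls by $1/\hat K(s-)=L(s)/K(s)$. Each of the $R(s)-1$ other subjects at risk gains an equal share of this amount, because
\[
\frac1{\hat K(s)}-\frac1{\hat K(s-)}=\frac{1}{\{R(s)-1\}\hat K(s-)}\qquad\text{if }R(s)\ge2 .
\]
If $R(s)=1$, the weight is lost. Summing the $\hat G$ version of \eqref{eq:fubini} therefore gives
\[
\sum_i a_i(Y^*_{i\hat G}-Y_i)=\sum_j\int L(\bar b_j-b_j)\frac{dN_j}{K}-\eta_n,\qquad
\eta_n=\sum_j\int\I\{R=1\}\,Lb_j\frac{dN_j}{K}.
\]
Now $\sum_jR_j(\bar b_j-b_j)=0$ at every time, so $dN_j$ may be replaced by $dM_j$ in the first sum on the right. The compensator integrals involved converge absolutely, by \eqref{eq:left}, (C2) and $L\le n$. Subtracting $\sum_ia_i(Y^*_{iG}-Y_i)$, as given by \eqref{eq:oracle}, and then $\sum_j\psi_j(a)$, we obtain
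\begin{equation}\label{eq:exact}
\rho_n=\sum_j\int f_j\frac{dM_j}{K}-\eta_n,\qquad
f_j=(L-1)(\bar b_j-b_j)+(\bar b_j-h).
\end{equation}
All integrands, taken to be zero when $R_j=0$, are predictable because the $b_i$ are $\mathcal F_{-\infty}$-measurable.

\medskip\noindent
\emph{Its second moment.} Fix $s$. Let $\E_s$ denote expectation given the set of subjects at risk at $s$ and the data of all subjects outside that set. This information determines $R(s)$ and $L(s)$. It leaves the $b_i(s)$ of the subjects at risk i.i.d., with mean $h(s)$ and second moment $m(s)$. Hence, for $j$ at risk,
\[
\E_s(\bar b_j-b_j)^2\le2m,\qquad
\E_s(\bar b_j-h)^2\le\frac{m}{\max(R-1,1)}\le\frac{2m}{R}.
\]
Using $(x+y)^2\le2x^2+2y^2$, we deduce
\[
\E_sf_j^2\le4m\Big\{(L-1)^2+\frac1R\Big\},\qquad
\E_s\big(\I\{R=1\}L^2b_j^2\big)\le2m\Big\{(L-1)^2+\frac1R\Big\}.
\]
At most one censoring occurs with $R=1$, so $\eta_n^2=\sum_j\int\I\{R=1\}L^2b_j^2\,dN_j/K^2$. By \eqref{eq:iso} and symmetry among the subjects, the two terms of $\rho_n$ in \eqref{eq:exact} thus have second moments at most $4n\int\gamma_n\,d\nu$ and $2n\int\gamma_n\,d\nu$. Therefore
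\[
\frac1n\,\E\rho_n^2\le12\int\gamma_n\,d\nu ,
\]
which tends to zero by Lemma~\ref{lem:binomial} and dominated convergence.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}

Condition (C3) makes $Y^*_{iG}$ finite, so $\E(Y^*_{iG}\mid\mathcal F_{-\infty})=Y_i$ by Appendix~\ref{app:var}. This has two consequences. First, by (C1), the $\mathbf e_2$ term in $\bA$ has mean zero. Second, each coordinate $a_i$ of $\omega_i\bV_i$ satisfies
\[
\E\{a_i^2(Y^*_{iG}-Y_i)^2\}\le\E\{a_i^2(Y^*_{iG}-\mu_{Y_i})^2\}<\infty .
\]
Lemma~\ref{lem:linear} now gives
\begin{equation}\label{eq:score}
\frac1{\sqrt n}\sum_i\omega_i\bV_i(Y^*_{i\hat G}-\mu_{Y_i})
=\frac1{\sqrt n}\sum_i\big\{\omega_i\bV_i(Y^*_{iG}-\mu_{Y_i})+\psi_i(\omega\bV)\big\}+o_p(1).
\end{equation}
The summands on the right are i.i.d., centred and square integrable, so both sides are $O_p(1)$.

Write $\bv_i=\bT\bV_i$, where the second row of $\bT$ is $\balpha^\top$ and the other rows select $1$ and $\bD_i$. Likewise write $\hat\bv_i=\hat\bT\bV_i$, and put $\bOmega_n=n^{-1}\sum_i\omega_i\bV_i\bV_i^\top$. Since
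\[
\hat\bv_i^\top\hat\bbeta-\mu_{Y_i}=\beta_1\bV_i^\top(\hat\balpha-\balpha)+\hat\bv_i^\top(\hat\bbeta-\bbeta),
\]
the equations \eqref{eq:normal} are exactly
\[
\begin{bmatrix}
n^{-1}\sum_i\bV_i\bV_i^\top&\mathbf 0\\
\beta_1\hat\bT\bOmega_n&\hat\bT\bOmega_n\hat\bT^\top
\end{bmatrix}
\sqrt n(\hat\btheta-\btheta_0)
=\frac1{\sqrt n}\sum_i
\begin{bmatrix}
\Psi_{1i}\\
\hat\bT\,\omega_i\bV_i(Y^*_{i\hat G}-\mu_{Y_i})
\end{bmatrix}.
\]
The first block row and the law of large numbers give $\hat\balpha\to\balpha$, and hence $\hat\bT\to\bT$, in probability. The matrix on the left therefore tends to $\bA$, whose diagonal blocks are nonsingular by (C4). In particular, both stages have unique solutions with probability tending to one. By \eqref{eq:score} and $\bT\psi_i(\omega\bV)=\Psi^*_{2i}$, the right side is $n^{-1/2}\sum_i\bxi_i+o_p(1)$, where the $\bxi_i$ are i.i.d., centred and square integrable. The central limit theorem and Slutsky's theorem give the stated expansion and limit.

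For the conditional statement, note that the $\bxi_i$ remain independent and centred given the weights. By the strong law, almost surely $n^{-1}\sum_i\E(\bxi_i\bxi_i^\top\mid\omega_i)\to\bB$ and, for every integer $c$,
\[
\frac1n\sum_i\E\big(\|\bxi_i\|^2\I\{\|\bxi_i\|>c\}\mid\omega_i\big)\to\E\big(\|\bxi_1\|^2\I\{\|\bxi_1\|>c\}\big).
\]
Letting $c\to\infty$ verifies Lindeberg's condition for almost every sequence of weights. By Markov's inequality, the $o_p(1)$ term is also conditionally negligible, in probability. \qed

\section{Censoring Distributions with Atoms}\label{app:atoms}

This appendix is not needed for Theorem~\ref{thm:main}. Replace the continuity of $G$ in (C2) by $P(Y_i=C_i)=0$, and take $d\Lambda(s)=dG(s)/K(s-)$. Then Lemma~\ref{lem:linear} and Theorem~\ref{thm:main} hold with $P(C_1>s)$ in place of $P(C_1\ge s)$ in \eqref{eq:psi}.

To see this, enlarge the probability space so that $C_i=G^{-1}(C_i')$, with $C_i'$ uniform on $(0,1)$ and independent of $(Y_i,\bV_i,\omega_i)$. Use primes for objects built from the event times $Y_i'=G(Y_i)$ and the continuous censoring times $C_i'$, keeping $\mathcal F_{-\infty}$ unchanged. For $t<Y_i$ we have $u_i(t)=u_i'(G(t))$. We also have $\hat u_i(t)=\hat u_i'(G(t))$, because the primed Kaplan--Meier factors of a tied group telescope. Hence Fubini's theorem gives
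\[
a_i(Y^*_{iG}-Y_i)=\int_{s<Y_i'}b_i'(s)\,du_i'(s),\qquad b_i'=b_i\circ G^{-1},
\]
and likewise for $Y^*_{i\hat G}$ with $\hat u_i'$.

The arguments from \eqref{eq:oracle} onward use only that $b_i$ is a function of time and $(Y_i,a_i)$ that is integrable against the censoring distribution up to the event time. They therefore apply to the primed objects. Here $h'=h\circ G^{-1}$, since $Y_i'\ge s$ exactly when $Y_i\ge G^{-1}(s)$. The resulting correction term is
\[
-\int_{s<Y_j'}h'\,du_j'=-\int_{t<Y_j}h\,du_j=\int h\,\frac{dM_j}{K},
\]
because $du_j=-dM_j/K$ holds at atoms as well. This is \eqref{eq:psi} with the stated change, and Appendix~\ref{app:theorem} applies as written.

\end{appendices}

\end{document}
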